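\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Zero-Order Conditional Gradient Method with Dimension-Free Iteration
Complexity for Non-smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zero-Order Conditional Gradient with Adaptive Smoothing}
\institute{}
\maketitle

\begin{abstract}
Conditional gradient methods can minimize a non-smooth convex function from
noisy function values alone. On a set of unit $l_p$-diameter, $1\le p\le2$,
the method of Lobanov et al.\ needs $d^{1/4}\eps^{-1}$ sequential iterations
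and, up to a logarithm, $d^{2-2/p}\eps^{-2}$ oracle calls. We reduce the number
of iterations to $\min\{\eps^{-p},\,d^{1/2-1/(3p)}\eps^{-2/3}\}$ and the number
of linear minimizations from $\sqrt d\,\eps^{-2}$ to $\eps^{-2}$. The
assumptions, the number of oracle calls and the admissible noise stay the same.
All bounds hold up to logarithmic factors. On the simplex the factor $d^{1/4}$
disappears. For every $p<2$ we prove that $\eps^{-p}$ iterations are necessary
in high dimension at this number of calls. The main tool is a smoothing whose
radius in each coordinate follows the largest value that the coordinate has
reached.
\end{abstract}

\section{Introduction}
The method of Frank and Wolfe \cite{FW} accesses the feasible set through a
linear minimization oracle (LMO), which is often much cheaper than a
projection. Lan and Zhou \cite{LZ} showed how to combine this access with
acceleration and batching.

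When only function values are available, a method is judged by the number $N$
of sequential iterations, the number $T$ of oracle calls and the level $\Delta$
of adversarial noise that it tolerates. Lobanov, Anikin, Gasnikov, Gornov and
Chukanov \cite{source} applied the method of \cite{LZ} to a smoothed objective.
Let $D$ be the $l_p$-diameter of the set, let $M$ and $M_2$ be the Lipschitz
constants in the $l_p$- and $l_2$-norms, and let $1/p+1/q=1$. Their Theorem~1
states that the resulting method, ZO-SCGS, reaches accuracy $\eps$ with
\begin{equation}\label{eq:old}
N=\mathcal O\Big(\frac{d^{1/4}\sqrt{MM_2}\,D}{\eps}\Big),\qquad
T=\mathcal O\Big(\frac{\min\{q,\ln d\}\,d^{2-2/p}M_2^2D^2}{\eps^2}\Big).
\end{equation}
The bound on $T$ profits from a small $p$, and on the simplex it is almost
independent of $d$. The factor $d^{1/4}$ in $N$ is the same for all $p$.

We show that $N$ can profit from the geometry as well, at only a logarithmic
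cost in $T$.

\subsection{Our Contributions}
\begin{itemize}
\item[$\bullet$] Put $\bar M=M^{1/p-1/2}M_2^{3/2-1/p}$. We give a
projection-free method that keeps the bound on $T$ in \eqref{eq:old} up to
logarithms and needs
\[
N=\tO\Big(\min\Big\{\Big(\frac{\bar MD}{\eps}\Big)^{p},\;
d^{\frac12-\frac1{3p}}\Big(\frac{\bar MD}{\eps}\Big)^{2/3}\Big\}\Big)
\]
iterations (Theorem~\ref{th:main}). For $p=1$ the first term is
$\sqrt{MM_2}\,D/\eps$, which is \eqref{eq:old} without $d^{1/4}$.
\item[$\bullet$] The method makes $\tO(M_2^2D^2/\eps^2)$ LMO calls. Its queries
lie in the same neighbourhood of the feasible set as those of ZO-SCGS. Up to
logarithms, it tolerates the noise level $\eps^2/\sqrt d$ stated in
\cite{source}.
\item[$\bullet$] For $p<2$ and $M=M_2$, the first term is optimal up to
logarithms in high dimension at this number of calls (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Paper Organization}
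Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup}
fixes the model. Section~\ref{sec:main} builds the method and states the
theorems. Section~\ref{sec:disc} compares the bounds and
Section~\ref{sec:concl} concludes. The theorems are proved in
Appendices~\ref{app:main} and~\ref{app:lower}.

\section{Related Works}\label{sec:related}
\textbf{Conditional gradient methods.}\; With subgradients available outside
the feasible set, $\mathcal O(\eps^{-2})$ LMO calls suffice for non-smooth
problems \cite{MOLES,AN}. These methods use about $\eps^{-2}$ sequential oracle
calls. We take the multiplier update from Asgari and Neely \cite{AN}. From
Garber and Kretzu \cite{GK} we take the use of Frank--Wolfe steps to separate a
point from the set.

\noindent\textbf{Gradient-free methods.}\; Two-point estimators with optimal
dependence on the dimension are analysed in \cite{DJWW,Shamir}. The iteration
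bound $d^{1/4}\eps^{-1}$ comes from randomized smoothing \cite{DBW,Gas}. The
recent paper \cite{AGD} describes it as the best known one for the two-point
oracle.

\noindent\textbf{Parallel and non-Euclidean methods.}\; With a gradient oracle,
Bubeck et al.\ \cite{BJLLS} obtained $\tO(d^{1/3}\eps^{-2/3})$ rounds in the
Euclidean setup. Carmon et al.\ \cite{ReSQue} reached this depth with a nearly
optimal number of stochastic gradients by reweighting Gaussian samples, and we
use their reweighting. Non-Euclidean ball acceleration appears in \cite{CJJS},
and parallel stochastic optimization of $l_p$-Lipschitz functions is studied in
\cite{NSB}. The closest result to our first term is due to Bullins, Guzm\'an,
Mart\'inez-Rubio and Molina \cite{BGMM}. They determine the first-order
complexity when the feasible ball is smaller than the ball of the Lipschitz
norm. For example, $\tO(\eps^{-1})$ first-order calls suffice for
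$l_2$-Lipschitz functions on the $l_1$-ball. Estimating each of these
subgradients to accuracy $\eps$ with the two-point estimator would take about
$\eps^{-3}$ function values in total. We need $\tO(\eps^{-2})$.

\section{Setup}\label{sec:setup}
Let $d\ge2$ and $1\le p\le2$. We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in Q}f(x),\qquad f(x)=\E_\xi f(x,\xi).
\end{equation}
The set $Q\subset\R^d$ is convex and compact, with $l_p$-diameter at most $D$.
It is given by an LMO and one of its points. We fix a minimizer $x^*$.

\begin{definition}[Gradient-free oracle]
A call at $x$ returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$. Calls are made in
pairs, and each pair shares a fresh independent sample $\xi$. An
\emph{iteration} is a collection of calls whose points are all chosen before
any of them is answered.
\end{definition}
Each iteration of ZO-SCGS is one iteration in this sense.

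\subsection{Assumptions}
Let $\gamma=\eps/(2M_2)$ and $Q_\gamma=\{x:\dist(x,Q)\le\gamma\}$, where the
distance is Euclidean. We use the assumptions of \cite{source}, stated on the
set $Q_\gamma$ where both methods query the oracle.

\smallskip\noindent\textbf{Assumption 1 (Lipschitz continuity).} On $Q_\gamma$,
the function $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz in the $l_p$-norm and
$M_2(\xi)$-Lipschitz in the $l_2$-norm, where $\E M(\xi)^2\le M^2$ and
$\E M_2(\xi)^2\le M_2^2$.

\smallskip\noindent\textbf{Assumption 2 (Convexity).} The mean $f$ is convex on
$Q_\gamma$.

\smallskip\noindent\textbf{Assumption 3 (Bounded noise).} The function $\delta$
is measurable and $|\delta|\le\Delta$ on $Q_\gamma$.

\smallskip
We take $M\le M_2\le d^{1/p-1/2}M$, as holds for the best constants. We also
take $\eps\le MD$, since otherwise every feasible point is a solution.

\subsection{Notation}
The symbols $x\circ y$ and $|x|$, and inequalities between vectors, are
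coordinatewise. The letter $C$ denotes absolute constants. We put
\[
\ell=\lceil C_0\ln(2dM_2D/\eps)\rceil
\]
with a sufficiently large absolute constant $C_0$, and $\tO$ hides powers of
$\ell$. Let
\[
\mathcal G=\{g:\|g\|_q\le M,\ \|g\|_2\le M_2\},\qquad
\|x\|_*=\max_{g\in\mathcal G}\ip gx .
\]
Then $\|x\|_*\le\min\{M\|x\|_p,M_2\|x\|_2\}$. At interior points of $Q_\gamma$
the subgradients of $f$ lie in $\mathcal G$. For the analysis we extend $f$ to
$\R^d$ as the supremum of its tangent affine functions at these points. The
extension is convex and all its subgradients lie in $\mathcal G$.

\section{Main Result}\label{sec:main}
In the construction we rescale so that $D=1$. We also assume $q\le2+\ln d$, so
that $Cq\le\ell$. Appendix~\ref{app:main} reduces the general case to this one.

\subsection{Smoothing scheme intuition}
Samples drawn from a Gaussian can be reweighted to estimate the smoothed
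gradient at any point within about one standard deviation of its centre. A new
iteration is needed only when the method leaves this region. Isotropic smoothing
allows a standard deviation of only $\eps/(M_2\sqrt d)$ per coordinate.

In $l_p$ mirror descent, small coordinates move slowly and only a few
coordinates are large. So we smooth the large coordinates more strongly. Every
increase of the smoothing raises the objective, and the set of large
coordinates could change many times. To prevent this, we pull a coordinate back
whenever it exceeds its previous record. The vector of records then stays
bounded, and so does the total cost of all increases. This rule is related to
the strategies of \cite{Dawid}, which set capital aside at each new maximum.

Two further ingredients are adapted from earlier work. Gradients are taken at a
combination of an average and the current mirror point \cite{Cutkosky,Defazio}.
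Each iteration ends with a midpoint step, as in \cite{Lookahead}. The decrease
of the potential in this step bounds the number of iterations.

\subsection{Smooth approximation}
Put $\rho=M_2/M\in[1,\sqrt d]$, $\kappa=\ell^3\bar M/\eps$, and
\begin{gather*}
K=\big\lceil\min\{\kappa^p,\ d^{\frac12-\frac1{3p}}\kappa^{2/3}\}\big\rceil,
\qquad k=\min\{K,\sqrt d\},\qquad m=\rho k,\\
\alpha=15/K,\qquad \eps_0=\eps/\ell,\qquad \gamma_0=\eps_0/M_2=2\gamma/\ell .
\end{gather*}
Since $\kappa\ge\ell^3$, we have $\alpha\le1$. Whichever term attains the
minimum, $K^{3/2}\ge\kappa k^{3/2-1/p}$. As $\bar M=M\rho^{3/2-1/p}$, this reads
\begin{equation}\label{eq:K}
M\,m^{3/2-1/p}K^{-3/2}\le\eps/\ell^3 .
\end{equation}
Let $\varphi(\theta)=\|\theta\|_q^q/q$. For a vector of records $a\ge0$ define
\[
S_0=\alpha\ell K^{-1/2}m^{1/2-1/p},\qquad
S_i=S_0\max\{1,ma_i^q\}^{1/2-1/q}\quad(1\le i\le d).
\]
The smoothing radii $s=s(a)$ are
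\[
s_i=\begin{cases}
0, & \text{case (a): } K<\rho,\\
S_i-S_0, & \text{case (b): } \rho\le K\le\sqrt d,\\
S_i, & \text{case (c): } K>\sqrt d.
\end{cases}
\]
They are non-decreasing in $a$. Let $z\sim\mathcal N(0,I)$ and let $\tilde e$
be independent and uniform in the unit $l_2$-ball. The function
\[
F_s(x)=\E f(x+s\circ z+\gamma_0\tilde e)-f^*
\]
is convex and differentiable, and its gradients lie in $\mathcal G$.

\begin{lemma}\label{lem:smooth}
For all $s,s'$ we have $F_{s'}\le F_s+M\|s'-s\|_1$. If $\varphi(a)\le20$ and
$s=s(a)$, then
\[
M\|s-s(0)\|_1\le\eps_0,\qquad \|s\|_2\le\gamma_0,\qquad
f-f^*\le F_s\le f-f^*+2\eps_0 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\E\|(s'-s)\circ z\|_p\le\|s'-s\|_1$. By
\eqref{eq:K},
\begin{equation}\label{eq:S0}
20q\,M_2S_0k=20q\,MS_0m\le300q\,\eps/\ell^2\le\eps_0 .
\end{equation}
Only coordinates with $ma_i^q>1$ have $S_i\ne S_0$. For them
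$S_i/S_0\le(S_i/S_0)^2\le ma_i^q$. Since $\|a\|_q^q\le20q$,
\[
\sum_i(S_i-S_0)\le20q\,mS_0,\qquad \sum_i(S_i-S_0)^2\le20q\,mS_0^2 .
\]
The first inequality and \eqref{eq:S0} give the $l_1$ bound. In cases (b) and
(c) we have $\rho\le k$, so $m\le k^2$, and in case (c) we have $\sqrt d=k$.
Hence $\|s\|_2\le(1+\sqrt{20q})S_0k\le\gamma_0$. In case (a), $s=0$. The last
claim follows from Jensen's inequality and
$M_2(\|s\|_2+\gamma_0)\le2\eps_0$. \qed
\end{proof}

We measure the movement of the dual variable from $\bar\theta$ to $\theta$ by
\[
J(\theta,\bar\theta)=\tfrac12\varphi(\theta)+\tfrac12\varphi(\bar\theta)
-\varphi\big(\tfrac12(\theta+\bar\theta)\big)\ge0 .
\]
Let $y=\nabla\varphi(\theta)-\nabla\varphi(\bar\theta)$. Call coordinate $i$
\emph{regular} if $|\theta_i|^q\le25q\max\{a_i^q,1/m\}$. Define the shift
$h=h(\theta,\bar\theta,a)$ as follows. In case (a), $h=0$. In cases (b) and
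(c), $h_i=\alpha y_i/S_i$ for regular $i$ and $h_i=0$ for the other $i$.

\begin{lemma}\label{lem:move}
Let $\varphi(a)\le20$, $|\bar\theta|\le a$, $J(\theta,\bar\theta)\le1/K$ and
$s=s(a)$. Then
\[
\|\theta\|_q^q\le\ell,\qquad \|h\|_2\le1,\qquad
\|\alpha y-s\circ h\|_*\le2\alpha\eps_0 .
\]
\end{lemma}
\begin{proof}
Write $J=\sum_iJ_i$ by coordinates and let
$c_i=\max\{|\theta_i|,|\bar\theta_i|\}$. We claim
\begin{equation}\label{eq:scalar}
y_i^2\le8q\,c_i^{q-2}J_i,\qquad\text{and}\qquad
|\theta_i|^q\le8qJ_i\ \text{ if }\ |\theta_i|^q>25|\bar\theta_i|^q .
\end{equation}
On the interval between $\theta_i$ and $\bar\theta_i$, the function
$\psi(x)=(q-1)|x|^{q-2}$ has integral $|y_i|$ and is at most $L=qc_i^{q-2}$.
Moreover $J_i=\frac12\int\psi(x)\min\{|x-\theta_i|,|x-\bar\theta_i|\}\,dx$.
Under these constraints the integral is smallest when the mass sits next to the
endpoints with density $L$. This gives $J_i\ge y_i^2/(8L)$. For the second
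claim, convexity of $|x|^{q/2}$ gives
$|(\theta_i+\bar\theta_i)/2|^{q/2}\le\frac35|\theta_i|^{q/2}$. So
$qJ_i\ge(\frac12-\frac9{25})|\theta_i|^q\ge\frac18|\theta_i|^q$.

By \eqref{eq:scalar},
$\|\theta\|_q^q\le25\|a\|_q^q+8q/K\le508q\le\ell$.

\emph{Case (a).} H\"older's inequality, over the coordinates with $c_i>0$,
gives
\[
\|y\|_p\le\Big(\sum_i y_i^2c_i^{2-q}\Big)^{1/2}
\Big(\sum_ic_i^q\Big)^{1/p-1/2}\le\sqrt{8q/K}\sqrt{528q}\le\ell K^{-1/2}.
\]
Here $m=\rho K\ge K^2$, so \eqref{eq:K} implies $MK^{-1/2}\le\eps/\ell^3$. Thus
$\|y\|_*\le\eps_0$.

\emph{Cases (b) and (c).} For regular $i$ we have
$c_i^{q-2}\le25q\max\{a_i^q,1/m\}^{1-2/q}$, while
$S_i^2=\alpha^2\ell^2K^{-1}\max\{a_i^q,1/m\}^{1-2/q}$. Therefore
$\|h\|_2^2\le200q^2/\ell^2\le1$. On the regular coordinates, $\alpha y-s\circ h$
vanishes in case (c) and equals $S_0h$ in case (b). In case (b) we have $k=K$,
and \eqref{eq:S0} gives $\|S_0h\|_*\le M_2S_0\le\alpha\eps_0$.

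Let $I$ be the set of the remaining coordinates. By \eqref{eq:scalar},
$\sum_{i\in I}|\theta_i|^q\le8q/K$. Each term exceeds $25q/m$, so $I$ is empty
unless $m>K$. If $m>K$, then $|y_i|\le2|\theta_i|^{q-1}$ on $I$ and
\eqref{eq:K} give
\[
\|y_I\|_*\le2M(8q/K)^{1/p}\le\ell MK^{-1/p}
\le\ell M m^{3/2-1/p}K^{-3/2}\le\eps_0 .
\]
Adding the two parts proves the lemma. \qed
\end{proof}

\subsection{Gradient via reweighted $l_2$ randomization}
For $e$ uniform on the unit $l_2$-sphere, let
\[
G(x)=\frac d{2\gamma_0}
\big(f_\delta(x+\gamma_0e,\xi)-f_\delta(x-\gamma_0e,\xi)\big)e .
\]
We use the following standard facts, valid when $\dist(x,Q)\le\gamma-\gamma_0$
(see \cite{Shamir,Gas} and \cite[Lemma~4]{source}). If $\delta=0$, then
$\E G(x)=\nabla F_0(x)$. In general,
\begin{equation}\label{eq:second}
\E\|G(x)\|_q^2\le Cq\,d^{2/q}\big(M_2^2+d\Delta^2/\gamma_0^2\big).
\end{equation}

A \emph{batch at $(V,s)$} consists of $B=\lceil d^{2/q}\rceil$ independent pairs
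$(z_j,G_j)$, where $z_j\sim\mathcal N(0,I)$. If $\|s\circ z_j\|_2\le\gamma/2$,
then $G_j=G(V+s\circ z_j)$ with fresh $e$ and $\xi$. Otherwise $G_j=0$ and no
call is made. For a shift $h$ put
\begin{equation}\label{eq:est}
g=\frac1B\sum_{j=1}^B\exp\big(\ip h{z_j}-\tfrac12\|h\|_2^2\big)\,G_j .
\end{equation}
The query points do not depend on $h$.

\begin{lemma}\label{lem:est}
Let $\dist(V,Q)\le3\gamma/8$, $\|s\|_2\le\gamma_0$, $\|h\|_2\le1$ and
$\Delta\le\eps^2/(\ell^3\sqrt dM_2)$. Then all queries lie in $Q_\gamma$, and
\[
\|\E g-\nabla F_s(V+s\circ h)\|_q\le2\eps/\ell^2,\qquad
\E\|g\|_q^2\le Cq^2M_2^2 .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\gamma_0\le\gamma/8$. The weight
$\omega=\exp(\ip hz-\frac12\|h\|_2^2)$ is the density of $\mathcal N(h,I)$ with
respect to $\mathcal N(0,I)$. So
$\E[\omega\nabla F_0(V+s\circ z)]=\nabla F_s(V+s\circ h)$ and
$\E\omega^2=\exp(\|h\|_2^2)\le3$.

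Since $\E|\ip ex|\le\|x\|_2/\sqrt d$, the noise $\delta$ changes $\E G$ by at
most $\sqrt d\Delta/\gamma_0\le\eps/\ell^2$ in the $l_2$-norm. By Gaussian
concentration, the event $\|s\circ z\|_2>\gamma/2$ has probability
$P\le\exp(-(\ell/4-1)^2/2)$. By the Cauchy--Schwarz inequality, discarding it
changes the mean by at most $M_2\sqrt{3P}\le\eps/\ell^2$. As
$\|\cdot\|_q\le\|\cdot\|_2$, the bias bound follows.

By \eqref{eq:second}, each summand in \eqref{eq:est} has second moment at most
$Cqd^{2/q}M_2^2$ in the $l_q$-norm. Independent centred vectors satisfy
$\E\|\sum_jY_j\|_q^2\le(q-1)\sum_j\E\|Y_j\|_q^2$. Together with
$\|\E g\|_q\le2M_2$, this gives the last bound. \qed
\end{proof}

\subsection{Zero-Order Conditional Gradient Method with Adaptive Smoothing}
The method runs in stages. Stage $j=0,1,\dots$ is Algorithm~\ref{alg} with
$\Gamma=2^{-j}M$, started at the output of the previous stage. The first stage
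starts at any point of $Q$, and stages are run as long as $\Gamma>\eps/2$. The
remaining parameters are
\begin{gather*}
b=\Big\lceil\frac{\ell^{12}M_2^2}{K\eps^2}\Big\rceil,\qquad n=Kb,\qquad
\lambda=\frac\alpha b=\frac{15}n,\\
\eta=\frac{2\lambda}\Gamma,\qquad \mu=\frac{\ell\,\Gamma}{\gamma^2},\qquad
r=\min\Big\{1,\frac\gamma{4\alpha}\Big\}.
\end{gather*}
We write $\clip(x)=x\min\{1,\ell^{-4}/\|x\|_q\}$, with $\clip(0)=0$. The
procedure $\mathrm{CG}(w)$ runs the Frank--Wolfe method on
$\frac12\|w-v\|_2^2$ over $v\in Q$ until
\begin{equation}\label{eq:cg}
\max_{u\in Q}\ip{v-w}{v-u}\le r^2/2,
\end{equation}
and returns $v$. The $l_2$-diameter of $Q$ is at most one, so this takes
$\mathcal O(r^{-2})$ LMO calls \cite[Theorem~2]{Jaggi}.

\begin{algorithm}[t]
\caption{One stage of the method}\label{alg}
\textbf{Input}: $x_0\in Q$ and $\Gamma$.\\
\textbf{Initialization}: $X\gets x_0$; vectors $\theta,a,R\gets0$; scalars
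$A,t\gets0$.
\begin{algorithmic}[1]
\While{$t<n$}
\State $w\gets x_0+\nabla\varphi(\theta)$,\quad $v\gets\mathrm{CG}(w)$
\If{$\|w-v\|_2>r$} \Comment{correction, no oracle calls}
\State $\theta\gets\theta-r\ell^{-3}(w-v)/\|w-v\|_2$,\quad
$A\gets A+r^2\ell^{-4}$
\Else \Comment{one iteration}
\State $\bar\theta\gets\theta$,\quad $\bar X\gets X$,\quad $s\gets s(a)$,\quad
$\bar V\gets(1-\alpha)X+\alpha w$
\State Draw $b$ independent batches at $(\bar V,s)$
\Repeat \Comment{step $t$}
\State $w_t\gets x_0+\nabla\varphi(\theta)$,\quad
$v_t\in\argmax_{v\in Q}\ip Rv$
\State Compute $g_t$ by \eqref{eq:est} from the next unused batch, with
$h_t=h(\theta,\bar\theta,a)$
\State $\zeta_t\gets\clip(\eta(g_t+\mu R))$,\quad $\theta\gets\theta-\zeta_t$
\State $R\gets R+\lambda(w_t-v_t)$,\quad $X\gets X+\lambda(w_t-\bar X)$,\quad
$t\gets t+1$
\State \textbf{if} $\|R\|_2>\gamma/32$ \textbf{then return} $x_0$\label{ln:R}
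\Until{$J(\theta,\bar\theta)>1/K$, or all $b$ batches are used, or $t=n$}
\State $A\gets A+J(\theta,\bar\theta)$,\quad
$\theta\gets(\theta+\bar\theta)/2$\label{ln:mid}
\EndIf
\State For each $i$ with $|\theta_i|>a_i$: set $a_i\gets(a_i+|\theta_i|)/2$,
then $\theta_i\gets a_i\sign\theta_i$\label{ln:rec}
\State \textbf{if} $\varphi(a)+A>20$ \textbf{then return} $x_0$\label{ln:A}
\EndWhile
\end{algorithmic}
\textbf{Output}: $\hat x=\frac1{16}\big(x_0+\lambda\sum_{t<n}v_t\big)\in Q$.
\end{algorithm}

\begin{theorem}\label{th:main}
Let $1\le p\le2$ and $\bar M=M^{1/p-1/2}M_2^{3/2-1/p}$. Suppose that
Assumptions 1--3 hold with $\Delta\le\eps^2/(\ell^3\sqrt d\,M_2D)$. Then the
method queries only points of $Q_\gamma$ and returns $\hat x\in Q$ with
$\E f(\hat x)-f^*\le\eps$. In every run, the numbers of iterations and oracle
calls are
\[
N=\tO\Big(\min\Big\{\Big(\frac{\bar MD}{\eps}\Big)^{p},\;
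d^{\frac12-\frac1{3p}}\Big(\frac{\bar MD}{\eps}\Big)^{2/3}\Big\}\Big),\qquad
T=\tO\Big(\frac{d^{2-\frac2p}M_2^2D^2}{\eps^2}\Big),
\]
and the number of LMO calls is $\tO(M_2^2D^2/\eps^2)$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The next theorem, proved in
Appendix~\ref{app:lower}, shows that the exponent $p$ cannot be lowered.

\begin{theorem}\label{th:lower}
Let $1\le p\le2$, let $Q$ be the $l_p$-ball of radius $D/2$ centred at zero,
and let $M_2=M$ and $L=\lfloor(MD/(9\eps))^p\rfloor\ge1$. Consider a randomized
method that makes at most $T$ calls, all in $Q_\gamma$, in at most $N$
iterations. Suppose that its output lies in $Q$ and has expected error at most
$\eps$ on every problem satisfying Assumptions 1--3 with $\Delta=0$. If
$d\ge600(T+1)L^5$, then $N\ge L$.
\end{theorem}

\begin{remark}
For fixed $p<2$, the bound on $T$ in Theorem~\ref{th:main} is sublinear in $d$.
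So Theorem~\ref{th:lower} applies to every method with this number of calls
once $d$ exceeds a polynomial in $MD/\eps$ that depends on $p$. In this range,
and for $M=M_2$, the best possible number of iterations is $(MD/\eps)^p$ up to
logarithms.
\end{remark}

\section{Discussion}\label{sec:disc}
The table compares the bounds for $M=M_2=D=1$, without logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\hline
Method & $N$ & $T$ & LMO calls\\
\hline
ZO-SCGS \cite{source} & $d^{1/4}\eps^{-1}$ & $d^{2-2/p}\eps^{-2}$
& $\sqrt d\,\eps^{-2}$\\
Theorem~\ref{th:main} & $\min\{\eps^{-p},d^{\frac12-\frac1{3p}}\eps^{-2/3}\}$
& $d^{2-2/p}\eps^{-2}$ & $\eps^{-2}$\\
Theorem~\ref{th:main}, $p=1$ & $\min\{\eps^{-1},d^{1/6}\eps^{-2/3}\}$
& $\eps^{-2}$ & $\eps^{-2}$\\
\hline
\end{tabular}
\end{center}
With a gradient oracle, mirror descent and the methods of \cite{BJLLS,ReSQue}
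give $\min\{\eps^{-2},d^{1/3}\eps^{-2/3}\}$ rounds. Our bound equals this one at
$p=2$. For every $p<2$, both of our terms are polynomially smaller.

The comparison with \eqref{eq:old} holds for all $M$ and $M_2$. The minimum in
Theorem~\ref{th:main} is at most the geometric mean of its terms with weight
$1/(3p-2)$ on the first. This mean is $d^{1/(2q)}\bar MD/\eps$. Since
$\bar M=\sqrt{MM_2}\,\rho^{1/q}$ and $\rho\le d^{1/p-1/2}$, we always have
\[
N=\tO\big(d^{1/(pq)}\sqrt{MM_2}\,D/\eps\big),
\]
and $1/(pq)<1/4$ when $p<2$.

The result has three limitations. We lose powers of $\ell$ in $T$ and $\Delta$,
and we have not optimized them. The quantity $N$ counts rounds of oracle calls,
while the arithmetic and the LMO calls between rounds remain sequential.
Finally, the lower bound covers only the first term and the case $M=M_2$.

\section{Conclusion}\label{sec:concl}
Smoothing that follows the records of the coordinates gives a gradient-free,
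projection-free method whose iteration complexity improves as $p$ decreases. Up
to logarithms, it needs no more function values than ZO-SCGS. Its
dimension-free iteration bound is optimal in high dimension for $p<2$ and
$M=M_2$. We do not know whether the term $d^{1/2-1/(3p)}\eps^{-2/3}$ can be
lowered for $p<2$ at the same oracle complexity.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\textbf{Reduction to $q\le2+\ln d$.} Suppose $q>q_0=2+\ln d$, and let $p_0>p$ be
conjugate to $q_0$. Then $\|x\|_{p_0}\le\|x\|_p\le3\|x\|_{p_0}$. We run the
method with $p_0$, the same $D$ and $M_2$, and $\min\{3M,M_2\}$ in place of $M$.
The condition $1\le\rho\le\sqrt d$ is preserved. All exponents in the theorem
change by $\mathcal O(1/\ln d)$. The first term of the minimum is the smaller
one only when $(\bar MD/\eps)^p\le\sqrt d$. So the bounds grow by at most
constant factors.

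We now fix a stage, so that $\Gamma>\eps/2$. Let $R_t$ be the value of $R$
before step $t$, and let $\bar X_t$ be the value of $\bar X$ during that step.

\smallskip\noindent\textbf{Invariants.} Every pass of the outer loop starts with
$|\theta|\le a$ and $\varphi(a)+A\le20$. Every step starts with
$J(\theta,\bar\theta)\le1/K$ and $\|R_t\|_2\le\gamma/32$. So
Lemmas~\ref{lem:smooth} and~\ref{lem:move} apply at every step. Since
$\|\nabla\varphi(\theta)\|_p^p=\|\theta\|_q^q\le\ell$,
\begin{equation}\label{eq:w}
\|w_t-u\|_2\le\|w_t-u\|_p\le2\ell\qquad\text{for all }u\in Q .
\end{equation}
One step changes $R$ by at most $2\ell\lambda\le\gamma/32$. Hence
$\|R\|_2\le\gamma/16$ at all times.

Suppose that an iteration started from $(\bar X,\bar R)$ and has made $j\le b$
steps. Summing over these steps gives
\[
X-R=(1-\lambda j)(\bar X-\bar R)+\lambda\sum_t(v_t-\bar R),
\qquad \lambda j\le\alpha\le1 .
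\]
By induction $\dist(X-R,Q)\le\gamma/16$, and so
\begin{equation}\label{eq:X}
\dist(X,Q)\le\gamma/8\quad\text{at all times.}
\end{equation}
An iteration starts only if $\dist(w,Q)\le r$. Thus
$\dist(\bar V,Q)\le\gamma/8+\alpha r\le3\gamma/8$. Lemma~\ref{lem:est} applies,
and all queries lie in $Q_\gamma$.

\smallskip\noindent\textbf{Iteration and oracle complexities.} At most $K$
iterations use all their $b$ batches. At most $20K+1$ end with $J>1/K$, because
of line~\ref{ln:A}. At most one ends in another way. So a stage has
$\mathcal O(K)$ iterations and $\mathcal O(KbB)=\mathcal O(nB)$ oracle calls.
Since $K\le\ell^6M_2^2/\eps^2+1$, we have $n\le2\ell^{12}M_2^2/\eps^2$. There
are at most $\ell$ stages, which gives the bounds on $N$ and $T$.

A stage has at most $20\ell^4r^{-2}+1$ corrections. It therefore makes
$n+\mathcal O(Kr^{-2}+\ell^4r^{-4})$ LMO calls, where
$r^{-1}\le1+120M_2/(\eps K)$. By \eqref{eq:K}, $K^3\ge(M/\eps)^2\rho k$. If
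$k=K$, this gives $K^2\ge M_2/\eps$. If $k=\sqrt d\ge\rho$, it gives
$K^3\ge(M_2/\eps)^2$, and again $K^2\ge M_2/\eps$. So the number of LMO calls is
$\tO(M_2^2/\eps^2)$.

\smallskip
It remains to prove convergence. We show that if $f(x_0)-f^*\le\Gamma$, then
with probability at least $1-4\exp(-\ell^2/2)$ the output of the stage has
error at most $\Gamma/2$.

A \emph{checkpoint} is the moment just after line~\ref{ln:rec}. We also count as
a checkpoint the state obtained after any step by closing the iteration there,
that is, by applying lines~\ref{ln:mid} and~\ref{ln:rec}. Below, $t$ is the
number of steps made before the checkpoint, $u\in Q$, and
$\nabla_j=\nabla F_s(\bar V+s\circ h_j)$, where $s$ and $\bar V$ are those of
step $j$.

\smallskip\noindent\textbf{Function values.} Let
$V_j=(1-\alpha)\bar X_j+\alpha w_j$. By Lemma~\ref{lem:move},
$\|V_j-(\bar V+s\circ h_j)\|_*\le2\alpha\eps_0$. The gradients of $F_s$ lie in
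$\mathcal G$, so for all $x$
\[
F_s(x)\ge F_s(V_j)+\ip{\nabla_j}{x-V_j}-4\alpha\eps_0 .
\]
Taking $x=(1-\alpha)\bar X_j+\alpha u$ and using convexity, we get
\[
F_s(V_j)-F_s(\bar X_j)\le
\alpha\big(F_s(u)-F_s(\bar X_j)+\ip{\nabla_j}{w_j-u}+4\eps_0\big).
\]
Within an iteration, $X=\bar X+b^{-1}\sum_j(V_j-\bar X)$ is a convex combination
of $\bar X$ and the points $V_j$. Hence
\[
F_s(X)-F_s(\bar X)\le\lambda\sum_j
\big(F_s(u)-F_s(\bar X)+\ip{\nabla_j}{w_j-u}+4\eps_0\big).
\]
We sum this over the iterations. The vector $s$ only increases. So by
Lemma~\ref{lem:smooth}, its changes between iterations add at most $\eps_0$ in
total. Put
\[
H=f(X)-f^*+\lambda\sum_{j<t}\big(f(\bar X_j)-f^*\big).
\]
Using Lemma~\ref{lem:smooth} again, together with $\lambda t\le15$ and
$\eps_0\le2\Gamma/\ell$, we obtain
\begin{equation}\label{eq:one}
H\le\Gamma+15\big(f(u)-f^*\big)+\lambda\sum_{j<t}\ip{\nabla_j}{w_j-u}
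+C\Gamma/\ell .
\end{equation}

\smallskip\noindent\textbf{The constraint.} The choice of $v_j$ gives
$\ip{R_j}{w_j-v_j}\le\ip{R_j}{w_j-u}$. We expand $\|R_{j+1}\|_2^2$ and use
\eqref{eq:w}. Since $2\mu\lambda^2n\ell^2\le\Gamma/\ell$,
\begin{equation}\label{eq:two}
\frac\mu2\|R_t\|_2^2\le\lambda\sum_{j<t}\ip{\mu R_j}{w_j-u}+\Gamma/\ell .
\end{equation}

\smallskip\noindent\textbf{The potential.} Define
\[
\Psi_u=\varphi(\theta)-\ip\theta{u-x_0}+\varphi(a)-\ip a{|u-x_0|}+A .
\]
Initially $\Psi_u=0$. Young's inequality and $\|u-x_0\|_p\le1$ give
$\Psi_u\ge-2$.

By H\"older's inequality,
$\ip\zeta{\nabla^2\varphi(\theta)\zeta}\le(q-1)\|\theta\|_q^{q-2}\|\zeta\|_q^2$.
If $\|\theta\|_q^q\le\ell$ and $\|\zeta\|_q\le1/q$, then
$(\|\theta\|_q+\|\zeta\|_q)^{q-2}\le3\ell$, and so
\begin{equation}\label{eq:phi}
\varphi(\theta-\zeta)\le\varphi(\theta)-\ip{\nabla\varphi(\theta)}\zeta
+\ell^2\|\zeta\|_q^2 .
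\end{equation}
Three kinds of updates change $\Psi_u$.

\emph{Records.} Line~\ref{ln:rec} replaces both $|\theta_i|$ and $a_i$ by their
mean. By convexity, $\varphi(\theta)+\varphi(a)$ does not increase. The
coordinate $\theta_i$ moves by exactly the amount by which $a_i$ grows, so the
sum of the linear terms does not increase either.

\emph{Corrections.} If $\|w-v\|_2>r$, then \eqref{eq:cg} shows that
$c=(w-v)/\|w-v\|_2$ satisfies $\ip c{w-u}\ge r/2$. Also $\|c\|_q\le1$. By
\eqref{eq:phi}, the change of $\Psi_u$ is at most
$-r^2/(2\ell^3)+2r^2/\ell^4\le0$.

\emph{Iterations.} By \eqref{eq:phi}, step $j$ changes
$\varphi(\theta)-\ip\theta{u-x_0}$ by at most
$-\ip{\zeta_j}{w_j-u}+\ell^2\|\zeta_j\|_q^2$. By the definition of $J$,
line~\ref{ln:mid} exactly halves the change of $\Psi_u$ accumulated during the
iteration.

Altogether, at every checkpoint
\begin{equation}\label{eq:pot}
\Psi_u\le\frac12\sum_{j<t}
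\big(-\ip{\zeta_j}{w_j-u}+\ell^2\|\zeta_j\|_q^2\big).
\end{equation}

\smallskip\noindent\textbf{Stochastic errors.} Let $\E_j$ be the expectation
conditional on the batches used before step $j$. These batches determine $w_j$,
$R_j$, $h_j$, $s$ and $\bar V$. The random variables $(z,e,\xi)$ of the batch
used at step $j$ are independent of them. By Lemma~\ref{lem:est},
\[
\big(\E_j\|g_j+\mu R_j\|_q^2\big)^{1/2}\le CqM_2+\mu\gamma/32
\le\sigma:=\ell\,\Gamma M_2/\eps .
\]
The choice of $n$ gives $n\eta^2\sigma^2\le\ell^{-9}$. Since
$\|x-\clip(x)\|_q\le\ell^4\|x\|_q^2$,
\begin{equation}\label{eq:bias}
\|\E_j\zeta_j-\eta(\nabla_j+\mu R_j)\|_q\le2\eta\eps/\ell^2
+\ell^4\eta^2\sigma^2 .
\end{equation}
Let $Z_j=\ip{\E_j\zeta_j-\zeta_j}{w_j-u}+\ell^2\|\zeta_j\|_q^2$, and let $Z_j=0$
once the stage has stopped. From $\|\zeta_j\|_q\le\ell^{-4}$ and \eqref{eq:w},
\[
|Z_j|\le\ell^{-2},\qquad \E_jZ_j\le\ell^2\eta^2\sigma^2,\qquad
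\E_jZ_j^2\le9\ell^2\eta^2\sigma^2 .
\]
As $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
$\E_j\exp(\ell^2Z_j)\le\exp(10\ell^6\eta^2\sigma^2)$. The product of these
bounds over $n$ steps is at most $2$. The maximal inequality for non-negative
supermartingales gives
\[
\mathbb P\Big(\max_{t\le n}\sum_{j<t}Z_j>\frac12\Big)\le2\exp(-\ell^2/2).
\]
From now on we assume that this event occurs neither for $u=x_0$ nor for
$u=x^*$. For these two points, \eqref{eq:pot}, \eqref{eq:bias}, \eqref{eq:w} and
$\eta/2=\lambda/\Gamma$ give
\begin{equation}\label{eq:three}
\Gamma\,\Psi_u+\lambda\sum_{j<t}\ip{\nabla_j+\mu R_j}{w_j-u}
\le\Gamma/4+C\Gamma/\ell .
\end{equation}

\smallskip\noindent\textbf{Convergence.} Adding \eqref{eq:one}, \eqref{eq:two}
and \eqref{eq:three}, we find that at every checkpoint
\begin{equation}\label{eq:master}
H+\frac\mu2\|R_t\|_2^2+\Gamma\,\Psi_u\le2\Gamma+15\big(f(u)-f^*\big),
\qquad u\in\{x_0,x^*\}.
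\end{equation}
First take $u=x_0$. By \eqref{eq:X}, $H\ge-16M_2\gamma/8=-\eps\ge-2\Gamma$.
Therefore
\[
\frac{\ell\,\|R_t\|_2^2}{2\gamma^2}+\varphi(\theta)+\varphi(a)+A\le19 .
\]
So $\|R_t\|_2\le\gamma\sqrt{38/\ell}\le\gamma/32$ and $\varphi(a)+A\le19$. The
stage does not stop in line~\ref{ln:R} or line~\ref{ln:A}, and it reaches $t=n$.

Now take $u=x^*$ and $t=n$. Since $\Psi_u\ge-2$, inequality \eqref{eq:master}
gives $H\le4\Gamma$. The updates of $X$ and $R$ give
\[
X+\lambda\sum_{j<n}\bar X_j=x_0+\lambda\sum_{j<n}w_j=16\hat x+R_n .
\]
By Jensen's inequality,
$16(f(\hat x)-f^*)\le H+M_2\|R_n\|_2\le4\Gamma+\eps/64\le8\Gamma$. So the output
has error at most $\Gamma/2$, as claimed.

Every point of $Q$ has error at most $M$, which is the first value of $\Gamma$.
By induction over the stages, the final error is at most $\eps/2$ with
probability at least $1-4\ell\exp(-\ell^2/2)$. The output always lies in $Q$.
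Hence
\[
\E f(\hat x)-f^*\le\eps/2+4\ell M\exp(-\ell^2/2)\le\eps .
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We use the chain of Nemirovski \cite{Nem}, placed on hidden coordinates. Let
$i_1,\dots,i_L$ be a uniformly random sequence of distinct indices in
$\{1,\dots,d\}$. Put $\tau=\frac D2L^{-1/p}$, $\beta=\tau/(3L)$ and
\[
f_k(x)=M\max_{1\le j\le k}\,(x_{i_j}-j\beta),\qquad f=f_L .
\]
The function $f$ is convex and $M$-Lipschitz in both norms, and the oracle
returns its exact values. The point with $x_{i_j}=-\tau$ for all $j$ and zeros
elsewhere lies in $Q$. So $f^*\le-M\tau$.

Call $x$ \emph{$k$-small} if $|x_{i_j}|<\beta/2$ for all $j\ge k$. At such a
point the term with index $k$ exceeds all later terms, so $f(x)=f_k(x)$.

Suppose $N<L$, and fix the random seed of the method. Consider the modified run
in which iteration $k$ is answered by $f_k$, with the same limits on the number
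and location of the calls. Treat the output as one more query, made in
iteration $N+1\le L$. The queries of iteration $k$ depend only on
$i_1,\dots,i_{k-1}$.

Every query has $\|x\|_2\le D/2+\gamma\le D$. So at most
$4D^2/\beta^2\le144L^4$ of its coordinates have absolute value at least
$\beta/2$. Given $i_1,\dots,i_{k-1}$, each $i_j$ with $j\ge k$ is uniform on at
least $d/2$ indices. By the union bound, the probability that some query of
some iteration $k$ is not $k$-small is at most
\[
\frac{(T+1)\,L\cdot144L^4}{d/2}\le\frac12 .
\]
Outside this event the modified run coincides with the true run. Its output
$\hat x$ then satisfies
\[
f(\hat x)\ge M(\hat x_{i_L}-L\beta)\ge-M\big(L+\tfrac12\big)\beta\ge-M\tau/2 .
\]
The error is always non-negative, so its mean over the indices and the seed is
at least $M\tau/4=MDL^{-1/p}/8>\eps$. For some choice of the indices the
expected error therefore exceeds $\eps$, which is a contradiction. \qed
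\end{document}
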